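# A Weyl law for the iteration count of Laplace preconditioned GMRES in lossy media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many GMRES iterations are needed for finite element discretizations of the Helmholtz equation in dimension $d=2,3$, when the preconditioner is a symmetric Poisson solver with relative error $\gamma<1$. Residuals are measured in the norm induced by the preconditioner. For Dirichlet conditions and a constant loss $\kappa^{2-d}\ll\sigma\ll\kappa^2$, the relative residual after $tn_*$ steps is asymptotically at most $\exp(-(1-\gamma)t^{1+1/d})$. Here $n_*=c_d|\Omega|^{1/(d+1)}(\kappa^3/\sigma)^{d/(d+1)}$ with an explicit $c_d$. This curve is attained in the worst case over loads and solvers if $\sigma\le\kappa^{2-\varepsilon_0}$, $h\le\kappa^{-1-\varepsilon_0}$ and the gaps in the discrete spectrum around $\kappa^2$ are $o(\sigma)$. For the exact solver, attainment is proved when the eigenvalues are also polynomially separated. For variable losses of size $O(\kappa)$ and for impedance conditions, we prove a non-asymptotic bound in terms of the discrete stability constant. When this constant is $O(\kappa)$, one V-cycle per step gives $O(\kappa^{4/3})$ iterations in two dimensions and $O(\kappa^{3/2})$ in three.

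## 1 Introduction

The cost of solving the Helmholtz equation iteratively is difficult to predict, because the linear systems are indefinite and, after preconditioning, usually non-normal. One of the oldest preconditioners is a solver for the Poisson equation [3]. It removes the dependence on the mesh size $h$ and can be applied by standard multigrid, but the number of iterations grows with the wavenumber $\kappa$.

Hannukainen [14] analyzed this preconditioner in media with a loss $\sigma$ by bounding the field of values (FOV). His experiments in two and three dimensions show an iteration count roughly proportional to $\kappa^2$, with a slope depending on $\sigma$. The FOV bounds do not explain this growth. They also require an increasing number of multigrid cycles as $\kappa$ grows, in order to keep the origin outside the FOV. We ask what law lies behind the observed growth, and how much of it is due to the accuracy of the Poisson solver.

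The available estimates are of two types. The first uses a set containing the spectrum, the FOV or a pseudospectrum [14, 15]. For the exact solver and a constant loss, the spectrum lies on a segment, and Chebyshev polynomials give $O(\kappa^3/\sigma)$ iterations. The second type consists of superlinear bounds based on singular values [18, 1, 11]. In the present problem, these take effect only after at least of order $\kappa^d$ steps. Wavenumber-explicit results are also known for shifted Laplace preconditioners [12], which require a different inner solver, and for boundary integral equations with trapping [17].

In this paper, we show that the relevant number of iterations is

$$
n_*=\Big(\frac{9|\Omega|}{8\pi}\Big)^{1/3}\frac{\kappa^2}{\sigma^{2/3}}\quad(d=2),\qquad
n_*=\Big(\frac{8|\Omega|}{27\pi}\Big)^{1/4}\frac{\kappa^{9/4}}{\sigma^{3/4}}\quad(d=3).
\tag{1}
$$

For constant $\kappa^{2-d}\ll\sigma\ll\kappa^2$, this is of smaller order than both $\kappa^3/\sigma$ and $\kappa^d$. In this range, a fixed tolerance $\mathrm{tol}$ is reached in at most

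$$
(1+o(1))\,n_*\Big(\frac{\log(1/\mathrm{tol})}{1-\gamma}\Big)^{d/(d+1)}
\tag{2}
$$

steps, where $\gamma$ is the relative error of the symmetric Poisson solver and the residual is measured in the norm induced by that solver. Under further assumptions on the loss, the mesh and the spacing of the eigenvalues, (2) is the worst-case count, including its constant. In particular, the accuracy of the solver need not increase with $\kappa$. We also give a bound of the corresponding order for losses of size $O(\kappa)$ that may vanish in part of the domain, and for impedance conditions.

Several ideas come from the analysis of conjugate gradients. Spending iterations on outlying eigenvalues is classical [2]. Beckermann and Kuijlaars [5] described the optimal balance through the constrained equilibrium problem of Rakhmanov [19], and [4] extends this to matrix functions. The scale $n^{2+2/d}$ underlying our exponents appears in convergence rates of conjugate gradients for power-law spectra; see Velikanov and Yarotsky [22] and the references there. These works give $n$th root asymptotics or orders of convergence for Hermitian matrices. Our matrices are non-normal and the origin approaches the interior of the spectrum, so that the $n$th root of the residual tends to one. We determine the limit of the residual itself.

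The paper is organized as follows. Sections 2 and 3 introduce the model problem and a convergence criterion for GMRES. Sections 4 and 5 give the upper and lower bounds for a constant loss. General losses are treated in Section 6, and examples in Section 7.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polyhedron. Let $V_h\subset H^1_0(\Omega)$ be the first order finite element space on a quasi-uniform mesh. The form

$$
a(u,v)=(\nabla u,\nabla v)-\kappa^2(u,v)+\mathrm i(\sigma u,v),\qquad \sigma\ge0,
$$

has the matrix $A=K-\kappa^2M+\mathrm iS$, where $K$ and $M$ are the stiffness and mass matrices. The preconditioner is any Hermitian matrix $B$ such that

$$
(1-\gamma)K^{-1}\le B\le K^{-1},\qquad 0\le\gamma<1 .
\tag{3}
$$

The exact solver has $\gamma=0$. A symmetric V-cycle satisfies (3) with $\gamma$ independent of $h$ [6].

We apply GMRES to $AB$ in the inner product induced by $B$. This is equivalent to Euclidean GMRES for

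$$
T=B^{1/2}AB^{1/2}=G-\kappa^2D+\mathrm iB^{1/2}SB^{1/2},\qquad G=B^{1/2}KB^{1/2},\quad D=B^{1/2}MB^{1/2}.
$$

For a unit vector $v$, the relative residual after $n$ steps and its worst case are

$$
\rho_n(v)=\min_{\deg p\le n,\ p(0)=1}|p(T)v|,\qquad \rho_n=\max_{|v|=1}\rho_n(v).
$$

Let $\lambda_j$ be the Dirichlet eigenvalues of $-\Delta$, and $\lambda_j^h\ge\lambda_j$ those of $M^{-1}K$, in increasing order. By (3) and the min-max principle, the decreasingly ordered eigenvalues $\mu_j(D)$ and the matrix $G$ satisfy

$$
0\le\mu_j(D)\le 1/\lambda_j,\qquad (1-\gamma)I\le G\le I.
\tag{4}
$$

We use Weyl's law in the form (see [8])

$$
\#\{j:\lambda_j\le\lambda\}=W\lambda^{d/2}+O(\lambda^{(d-1)/2}\log\lambda),
\tag{5}
$$

where $W=|\Omega|/(4\pi)$ for $d=2$ and $W=|\Omega|/(6\pi^2)$ for $d=3$. The following standard estimate is needed only for the lower bound.

**Lemma 1.** *If $h^2\lambda_j$ is sufficiently small, then $\lambda_j^h\le\lambda_j\big(1+C(h^2\lambda_j)^{1/8}\big)$.*

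*Proof.* Let $u$ belong to the span of the first $j$ eigenfunctions, with $\|u\|_0=1$. Regularity in Lipschitz domains [16] and interpolation give $\|u\|_{5/4}\le C\|\Delta u\|_{-3/4}\le C\lambda_j^{5/8}$. The Scott–Zhang interpolant $u_h$ therefore satisfies $\|\nabla(u-u_h)\|_0\le Ch^{1/4}\lambda_j^{5/8}$ and $\|u-u_h\|_0\le Ch\lambda_j^{1/2}$. The min-max principle completes the proof. ∎

## 3 Convergence of GMRES

In this section, we derive a criterion in which the residual polynomial is replaced by an entire function. It is convenient to work with $X=x_0I-cT$, where $x_0\in\mathbb C$ and $c\ne0$. Then $\rho_n(v)$ is the minimum of $|p(X)v|$ under the constraint $p(x_0)=1$.

We denote the FOV by $\mathcal F(X)$ and the singular values by $s_1(X)\ge s_2(X)\ge\cdots$. We use the bound $\|(\zeta-X)^{-1}\|\le1/\operatorname{dist}(\zeta,\mathcal F(X))$ and the Crouzeix–Palencia inequality [9],

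$$
\|g(X)\|\le(1+\sqrt2)\max_{\mathcal F(X)}|g|\qquad\text{for entire }g.
\tag{6}
$$

Fix a unit vector $v$. We may assume that its Krylov space has dimension greater than $n$, since otherwise $\rho_n(v)=0$. Let $v_1,\dots,v_{n+1}$ be the Arnoldi vectors and $H_{jk}=v_j^*Xv_k$. The eigenvalues $\theta_1,\dots,\theta_n$ of $H=(H_{jk})_{j,k\le n}$ are the Ritz values, and they lie in $\mathcal F(X)$. Set

$$
\omega(\zeta)=\prod_{j=1}^n(\zeta-\theta_j),\qquad R(\zeta)=\frac{|\omega(X)v|}{\omega(\zeta)} .
$$

The next lemma collects two known facts; the first is the basis of Moret's estimate [18].

**Lemma 2.** *We have $|\omega(X)v|\le\prod_{j\le n}s_j(X)$ and $|R(\zeta)|\le\|X\|/\operatorname{dist}(\zeta,\mathcal F(X))$.*

*Proof.* The Arnoldi recurrence gives $|\omega(X)v|=\prod_{j\le n}H_{j+1,j}$. This is the determinant of the triangular matrix $[v_2,\dots,v_{n+1}]^*X[v_1,\dots,v_n]$, which proves the first bound. By Cramer's rule, $R(\zeta)=H_{n+1,n}\,e_n^*(\zeta-H)^{-1}e_1$. The second bound follows because $\mathcal F(H)\subset\mathcal F(X)$. ∎

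Consider the parabolic regions $\Pi_r=\{y^2:|\operatorname{Im}y|\le r\}$. If $y=s+\mathrm ir$ and $|\operatorname{Im}w|\le r/2$, both numbers $|y\pm w|$ are at least $r/2$, and one is at least $|y|$. Hence

$$
\operatorname{dist}(y^2,\Pi_{r/2})\ge r|y|/2.
\tag{7}
$$

**Lemma 3.** *Let $\mathcal F(X)\cup\{x_0\}\subset\Pi_{r/2}$, and let $g$ be entire and bounded on $\Pi_r$. Then*

$$
|g(x_0)|\,\rho_n(v)\le\|g(X)\|+\frac4{\pi r}\int_{\mathbb R}\big|(gR)\big((s+\mathrm ir)^2\big)\big|\,ds .
$$

*Proof.* As in the Arnoldi approximation of matrix functions [20], we interpolate at the Ritz values. Let $p$, of degree at most $n$, interpolate $g$ at $\theta_1,\dots,\theta_n$ and $x_0$. Hermite's remainder formula gives

$$
g(X)v-p(X)v=\frac1{2\pi\mathrm i}\int_{\partial\Pi_r}\frac{g(\zeta)}{\omega(\zeta)}\Big[(\zeta-X)^{-1}-(\zeta-x_0)^{-1}\Big]\omega(X)v\,d\zeta .
$$

The unbounded contour is admissible because the integrand is $O(|\zeta|^{-n-2})$ in $\Pi_r$. For $\zeta=y^2$, the bracket has norm at most $4/(r|y|)$ by (7), and $|d\zeta|=2|y|\,ds$. Since $|g(x_0)|\rho_n(v)\le|p(X)v|$, the result follows. ∎

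## 4 Laplace preconditioner for a constant $\sigma$

In this section and the next, $\sigma$ is constant in space and $\gamma$ is fixed. All limits are taken along sequences such that

$$
\kappa\to\infty,\qquad \sigma\kappa^{d-2}\to\infty,\qquad \sigma/\kappa^2\to0,\qquad n/n_*\to t\in(0,\infty).
\tag{8}
$$

We write $L=t^{1+1/d}$ and $z=\kappa^2-\mathrm i\sigma$, so that $T=G-zD$.

Let $I_d=\int_0^{\pi/2}\cos^d\phi\,d\phi$, that is, $I_2=\pi/4$ and $I_3=2/3$. Define $\Lambda$ by

$$
W\Lambda^{d/2}=2I_dn/\pi .
$$

The eigenvalues below $\Lambda$ will play the role of outliers. We put

$$
x_0=\Lambda/z,\qquad X=x_0(I-T)=\Lambda D+x_0E,\qquad E=I-G,\qquad 0\le E\le\gamma I,
$$

and

$$
y_0=(\operatorname{Re}x_0)^{1/2},\qquad \delta=\frac{\operatorname{Im}x_0}{2y_0}=\frac{\sigma y_0}{2\kappa^2}.
$$

The constants in (1) are chosen so that $\frac d{d+1}n\sqrt\Lambda\,\sigma/\kappa^3=(n/n_*)^{1+1/d}$. By (8), we have $n=o(\kappa^d)$ and

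$$
y_0\sim\sqrt\Lambda/\kappa\to0,\qquad \delta/y_0\to0,\qquad \frac{2d}{d+1}\,n\delta\to L .
\tag{9}
$$

The set $\mathcal F(X)$ and the point $x_0$ lie in the half-strip $\Sigma=\{c+sx_0:c\ge0,\ 0\le s\le1\}$. For $x=c+sx_0\in\Sigma$, the principal root satisfies $\operatorname{Re}\sqrt x\ge\sqrt s\,y_0$. Hence

$$
0\le\operatorname{Im}\sqrt x\le\delta\qquad(x\in\Sigma).
\tag{10}
$$

We first estimate $R$ near the vertex of the parabola.

**Lemma 4.** *There is a constant $C$ such that, for every sufficiently small fixed $r>0$,*

$$
\frac1n\log\big|R\big((s+\mathrm ir)^2\big)\big|\le-\frac{2d}{d+1}\,r+Cr^{3/2}+o(1),
$$

*uniformly in $|s|\le2r^{1/4}$, $v$, $B$ and $h$.*

*Proof.* We begin by locating the Ritz values. Let $c_1\ge\dots\ge c_n$ be the eigenvalues of the compression of $\Lambda D$ to the span of $v_1,\dots,v_n$. By interlacing and (4), $0\le c_j\le\Lambda/\lambda_j$. The eigenvalues of the Hermitian part of $H$ differ from the $c_j$ by at most $y_0^2$, and the skew-Hermitian part has norm at most $2y_0\delta$.

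When the skew-Hermitian part is scaled from zero to its full size, the eigenvalues stay in $n$ fixed discs of radius $2y_0\delta$. Each component of their union contains as many eigenvalues as centres and has diameter at most $4ny_0\delta=o(1)$. After renumbering, we thus have $\theta_j=c_j+o(1)$ uniformly in $j$.

Let $\mathcal G(\zeta,\theta)$ be the Green function of the complement of $[0,1]$ in the Riemann sphere, extended by zero for $\theta\in[0,1]$. The segment $[0,1]-\mathrm i/n$ is at distance at least $1/n$ from $\mathcal F(X)$. By Lemma 2, $|R|\le n\|X\|=O(n^2)$ on this segment. The function

$$
\log|R(\zeta)|+n\,\mathcal G(\zeta+\mathrm i/n,\infty)-\sum_j\mathcal G(\zeta+\mathrm i/n,\theta_j+\mathrm i/n)
$$

is harmonic off the segment, also at infinity. By the maximum principle, it is at most $C\log n$.

The points $\zeta=(s+\mathrm ir)^2$ under consideration form a compact set disjoint from $[0,\infty]$. The function $\mathcal G$ is uniformly continuous for $\zeta$ near this set and $\theta$ near $[0,\infty]$. Therefore

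$$
\frac1n\log|R(\zeta)|\le-\mathcal G(\zeta,\infty)+\frac1n\sum_{j:\,c_j>1}\mathcal G(\zeta,c_j)+o(1).
$$

We have $\mathcal G(y^2,\infty)=2|\operatorname{Im}\arcsin y|$. For $\theta>1$, the Möbius map $x\mapsto x(1-1/\theta)/(1-x/\theta)$ preserves $[0,1]$ and sends $\theta$ to infinity. Consequently,

$$
\mathcal G(y^2,\theta)=2\Big|\operatorname{Im}\arcsin\Big(y\sqrt{\tfrac{1-1/\theta}{1-y^2/\theta}}\Big)\Big|
=2|\operatorname{Im}y|\Big(\sqrt{1-1/\theta}+O(|y|^2)\Big),
$$

uniformly for $1<\theta\le\infty$ and small $y$. In our case $|y|^2\le Cr^{1/2}$. Finally, (5) gives

$$
\frac1n\sum_{j:\,c_j>1}\sqrt{1-1/c_j}\le\frac1n\sum_j(1-\lambda_j/\Lambda)_+^{1/2}\to\frac{2dI_d}\pi\int_0^1s^{d-1}\sqrt{1-s^2}\,ds=\frac1{d+1}.
$$

Combining the last three displays completes the proof. ∎

**Theorem 1.** *Under (8), for arbitrary meshes and arbitrary preconditioners satisfying (3),*

$$
\limsup\rho_n\le\exp\big(-(1-\gamma)\,t^{1+1/d}\big).
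$$

*Proof.* Fix $0<L_1<L_2<L$ and a smooth probability density $\chi$ supported in $[L_1,L_2]$. Let

$$
f(u)=\int e^{-\mathrm isu}\chi(s)\,ds,\qquad U=\frac{X-y_0^2I}{2y_0\delta}.
$$

The matrix $U$ is the sum of a Hermitian matrix and $\mathrm iE$. Hence $\|e^{-\mathrm isU}\|\le e^{\gamma s}$ for $s\ge0$, and

$$
\|f(U)\|\le e^{\gamma L_2},\qquad f(\mathrm i)\ge e^{L_1}.
\tag{11}
$$

We apply Lemma 3 to the function defined by

$$
g(y^2)=\Big[f\Big(\frac{y-y_0}\delta\Big)+f\Big(\frac{-y-y_0}\delta\Big)\Big]e^{-n(y^2-y_0^2)^2}.
$$

The right-hand side is even in $y$, so $g$ is entire. It is bounded on every $\Pi_r$.

First, we compare $g(X)$ with $f(U)$. For $x=y^2\in\Sigma$, with $y$ the principal root, put

$$
u=\frac{x-y_0^2}{2y_0\delta},\qquad u'=\frac{y-y_0}\delta .
$$

Then $u-u'=u'^2\delta/(2y_0)$ and $|u|\ge|u'|/2$. By (10), all arguments of $f$ lie in the strip $|\operatorname{Im}u|\le1$. In this strip, $f$ is uniformly continuous and tends to zero at infinity.

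The second term in the bracket tends to zero uniformly, because $|y+y_0|/\delta\ge y_0/\delta$. The exponential factor equals $\exp(-4ny_0^2\delta^2u^2)$. It has modulus at most $1+o(1)$ and tends to one for bounded $u$. Treating bounded and large $u'$ separately, we obtain $g(x)-f(u)\to0$ uniformly on $\Sigma$. By (6),

$$
\|g(X)-f(U)\|\to0,\qquad g(x_0)\to f(\mathrm i).
\tag{12}
$$

Next, we estimate the integral. Let $y=s+\mathrm ir$ with $r$ fixed. Once $y_0\le r$, we have

$$
\operatorname{Re}(y^2-y_0^2)^2\ge s^4-8s^2r^2\ge s^4/2-32r^4,
$$

and therefore

$$
|g(y^2)|\le2\exp\big(L_2r/\delta+32nr^4-ns^4/2\big).
$$

For $|s|\le2r^{1/4}$, Lemma 4 and (9) give

$$
\frac1n\log|(gR)(y^2)|\le-\frac{2d}{d+1}\Big(1-\frac{L_2}L\Big)r+Cr^{3/2}+o(1).
$$

We fix $r$ so small that the limit of the right-hand side is negative and $16r^3\le1$. For $|s|>2r^{1/4}$, the inequality $L_2/\delta\le2n$ gives $|g(y^2)|\le2e^{-ns^4/4}$. There $|R|\le2\|X\|/r^2=O(n)$, by Lemma 2 and (7). Thus the integral in Lemma 3 tends to zero.

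Together with (11) and (12), this yields $\limsup\rho_n\le e^{\gamma L_2-L_1}$. Letting $L_1,L_2\to L$ completes the proof. ∎

Since $\rho_n$ is non-increasing, Theorem 1 implies (2). Using $N$ V-cycles per step replaces $\gamma$ by $\gamma^N$. The resulting bound for the total number of cycles is proportional to $N(1-\gamma^N)^{-d/(d+1)}$. As $1-\gamma^N\le N(1-\gamma)$, it is smallest for $N=1$.

The proof uses only (4) and the representation $T=G-zD$. It therefore applies to the matrix of [14],

$$
AK^{-1}M=M-zMK^{-1}M,
$$

in the Euclidean norm, with $1-\gamma=1/\operatorname{cond}(M)$ after scaling. For inexact solvers we omit the additional factor $M$ used in [14], because $BM$ need not be Hermitian.

## 5 Sharpness of the estimate

In this section, we show that the curve in Theorem 1 is attained. In addition to (8), we assume for a fixed $0<\varepsilon_0\le1$ that

$$
\sigma\le\kappa^{2-\varepsilon_0},\qquad h\le\kappa^{-1-\varepsilon_0},\qquad
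\max_{\kappa^2/4\le\lambda\le4\kappa^2}\ \min_j|\lambda-\lambda_j^h|=o(\sigma).
\tag{13}
$$

The last condition prevents $\kappa^2$ from lying in a spectral gap wider than the loss. A Krylov method sees a multiple eigenvalue only once. For this reason, when $\gamma=0$ we also assume that, for some fixed $q_0$,

$$
\lambda_{j+1}^h-\lambda_j^h\ge\kappa^{-q_0}\qquad\text{whenever }\lambda_j^h\le\kappa^{2+\varepsilon_0}.
\tag{14}
$$

We begin by choosing the preconditioner. Let $\varphi_j$ be the $M$-orthonormal eigenvectors of $M^{-1}K$, and let

$$
B=\sum_j\frac{b_j}{\lambda_j^h}\,\varphi_j\varphi_j^*,\qquad 1-\gamma\le b_j\le1 .
$$

Then (3) holds, and $T$ is normal with eigenvalues $b_j(1-z/\lambda_j^h)$. Call $j$ *marked* if it is even and $\kappa^2/4\le\lambda_j^h\le4\kappa^2$. Call the other indices with $\lambda_j^h\le\kappa^{2+\varepsilon_0}$ *regular*.

If $\gamma=0$, all $b_j$ equal one and $B=K^{-1}$. If $\gamma>0$, we take $b_j=1-\gamma$ for marked indices. For regular indices we choose $b_j\in[1-\kappa^{-10},1]$ successively, so that the corresponding eigenvalues of $T$ are at least $\kappa^{-20}$ apart. This is possible for large $\kappa$, because each eigenvalue ranges over a segment of length at least $\kappa^{-14}$ and there are at most $\kappa^5$ of them. The remaining $b_j$ equal one. Note that $B$ does not depend on $n$.

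With $y_j=(\Lambda/\lambda_j^h)^{1/2}$ for $j\ge1$, the eigenvalues of $X$ are

$$
\xi_j=(1-b_j)x_0+b_jy_j^2 .
$$

We call the points $\pm\sqrt{\xi_j}$ with regular $j$ the *nodes*. They are within $\kappa^{-5}$ of the points $\pm y_j$, and their mutual distances are at least $\kappa^{-q}$ for some fixed $q$.

Put $\alpha=\varepsilon_0/20$ and $\eta=\kappa^{-\alpha}$. Since $\Lambda\ge c\kappa^{1/2}$, equation (5) and Lemma 1 give

$$
\#\{j:y_j\ge y\}=\frac{2I_d}\pi\,n\,y^{-d}\big(1+O(\eta^2)\big),\qquad \eta^2y_0\le y\le\kappa^{1/8}.
\tag{15}
$$

In the next two lemmas, $\varepsilon\in(0,1)$ is fixed and $p=p_\kappa$ is any sequence of polynomials such that

$$
\deg p\le(1-\varepsilon)n,\qquad \max_j|p(\xi_j)|\le1.
\tag{16}
$$

We write $P(y)=p(y^2)$.

**Lemma 5.** *Uniformly for $|y|\le1/2$,*

$$
\log|P(y)|\le2n\Big(\frac d{d+1}+C|y|^2\Big)|\operatorname{Im}y|+o(n).
$$

*Proof.* Following the representation of equilibrium measures in [7], let $\mu$ be the average of the arcsine measures of $[-s,s]$ with respect to the probability measure $d\,s^{-d-1}\,ds$ on $s\ge1$. Its density is

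$$
\frac d\pi\int_{\max(1,|y|)}^\infty\frac{s^{-d-1}}{\sqrt{s^2-y^2}}\,ds\le\frac{dI_d}\pi|y|^{-d-1}.
$$

The density is bounded, and equality holds for $|y|\ge1$. The potential $\Phi(y)=\int\log|y-w|\,d\mu(w)$ satisfies

$$
\Phi(y)-\Phi(0)=d\int_1^\infty\big|\operatorname{Im}\arcsin(y/s)\big|\,s^{-d-1}ds\ge0 .
$$

For $|y|\le1/2$, this difference is at most $(\frac d{d+1}+C|y|^2)|\operatorname{Im}y|$.

Let $\mu_a$ be the restriction of $\mu$ to $a\le|y|\le1/a$, and let $\Phi_a$ be its potential. For small $a$, the mass of $\mu_a$ exceeds $1-\varepsilon$, and $|\Phi_a-\Phi|\le Ca\log(1/a)$ on $|y|\le2/a$.

By (15), the counting measure of the nodes in $a\le|y|\le1/a$, divided by $2n$, converges to the measure with density $\frac{dI_d}\pi|y|^{-d-1}$ on that set. This limit dominates $\mu_a$. By keeping a suitable proportion of the nodes in each cell of a slowly refined partition, we obtain a set $Y$ of nodes whose counting measure, divided by $2n$, converges weakly to $\mu_a$. Eventually $\#Y>\deg P$, so Lagrange interpolation gives

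$$
|P(y)|\le\sum_{w\in Y}\ \prod_{w'\in Y\setminus\{w\}}\frac{|y-w'|}{|w-w'|}.
$$

For fixed $\varrho>0$, the functions $\log\max(|y-\cdot|,\varrho)$ form an equicontinuous family. Using weak convergence and then letting $\varrho\to0$, we see that each numerator is at most $\exp(2n\Phi_a(y)+o(n))$.

For the denominators, we must also control the effect of the truncation. By (15), at most $C_an(s+\eta^2)$ nodes lie within distance $s\le a/2$ of $w\in Y$. Together with the separation of the nodes, this gives

$$
\sum_{0<|w-w'|<\varrho}\log\frac\varrho{|w-w'|}\le C_an\int_{\kappa^{-q}}^\varrho\frac{s+\eta^2}s\,ds\le C_an\varrho+o(n).
$$

Hence each denominator is at least $\exp(2n\Phi_a(w)-o(n))$, uniformly in $w$. Since $\Phi(w)\ge\Phi(0)$, we obtain

$$
\log|P(y)|\le2n\big(\Phi(y)-\Phi(0)+Ca\log(1/a)\big)+o(n).
$$

Letting $a\to0$ completes the proof. ∎

The error $o(n)$ is too large for our purpose. We remove it near $y_0$ by a sampling argument, in the spirit of Cartwright's theorem on functions of exponential type. Let $\beta=1-\alpha/4$, and consider the classical product of Ingham,

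$$
\psi(u)=\prod_{k\ge1}\frac{\sin a_ku}{a_ku},\qquad a_k=ck^{-2/(1+\beta)},\qquad\sum_ka_k=\varepsilon .
$$

Each factor is bounded by $e^{a_k|\operatorname{Im}u|}\min(1,1/|a_ku|)$. Therefore

$$
|\psi(u)|\le e^{\varepsilon|\operatorname{Im}u|}\min\big(1,Ce^{-|u|^\beta}\big),\qquad\psi(\mathrm i)\ge1.
\tag{17}
$$

Define

$$
Q(y)=P(y)\,\psi\Big(\frac{y-y_0}\delta\Big)e^{-n(y-y_0)^2},\qquad\tau=\frac{L+2\varepsilon}\delta .
$$

**Lemma 6.** *For a sufficiently small fixed $r>0$ and all large $\kappa$, we have $|Q(y)|\le2e^{\tau|\operatorname{Im}y|}$ in the rectangle $|\operatorname{Re}y|\le r$, $|\operatorname{Im}y|\le r/2$.*

*Proof.* By Lemma 5, (9) and (17), in the rectangle

$$
\log|Q(y)|\le(L+\varepsilon+Cr)\frac{|\operatorname{Im}y|}\delta-n(\operatorname{Re}y-y_0)^2+o(n).
$$

Take $Cr\le\varepsilon/2$. Then $|Q|\le e^{\tau|\operatorname{Im}y|}$ on the horizontal sides and wherever $|\operatorname{Re}y|\ge r/2$. Let $m=\max(1,\max_{[-r,r]}|Q|)$. The maximum principle for $Qe^{\pm\mathrm i\tau y}$ in the two halves of the rectangle gives $|Q(y)|\le me^{\tau|\operatorname{Im}y|}$.

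It remains to show that $m\le2$. If $m>1$, then $m=|Q(y_*)|$ for some $y_*\in[-r/2,r/2]$. Suppose that $k$ nodes lie within distance $\ell=k/(10\tau)$ of $y_*$, where $\ell=o(1)$. Interpolate $Q$ at these nodes. Hermite's formula on the circle of radius $10\ell$ about $y_*$ bounds the interpolation error at $y_*$ by

$$
9^{-k}me^{10\tau\ell}=(e/9)^km\le m/3 .
$$

The Lagrange formula and the separation of the nodes now give

$$
m\le\tfrac32\,k\,\kappa^{q(k-1)}\max_w|Q(w)|,
\tag{18}
$$

where $w$ runs over the $k$ nodes. Put $Z=|y_*-y_0|$. There are two cases.

If $Z\le y_0/3$, then $\Lambda/y_*^2\in[\kappa^2/2,3\kappa^2]$. By (13), an eigenvalue with odd index lies within $o(\sigma)$ of this number. Thus a node lies within $o(\delta)$ of $y_*$, and (18) with $k=1$ gives $m\le3/2+o(1)$.

If $Z>y_0/3$, then $|y_*|\le4Z$ and $c\kappa^{\varepsilon_0}\le Z/\delta\le\kappa^3$. Choose $k=\lceil10\tau\eta Z\rceil$, so that $k\to\infty$ and $\ell\sim\eta Z$. The interval $[\,|y_*|+\ell/3,\ |y_*|+2\ell/3\,]$ lies in $[\eta^2y_0,r]$ and has relative length at least $c\eta$. By (15), it contains at least $cn\ell r^{-d-1}$ of the points $y_j$, with $c$ independent of $r$. All odd indices among these are regular. Since $k=10\tau\ell\le Cn\ell$, the required $k$ nodes exist if $r$ is small enough.

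These nodes are at distance at least $Z/2$ from $y_0$. By (17), they satisfy $|Q(w)|\le C\exp(-(Z/2\delta)^\beta)$. On the other hand,

$$
k\log\kappa\le C\kappa^{-\alpha}\frac Z\delta\log\kappa\le C\kappa^{-\alpha/4}\Big(\frac Z\delta\Big)^\beta\log\kappa .
$$

The right-hand side of (18) therefore tends to zero, which contradicts $m>1$. ∎

**Theorem 2.** *Assume (8) and (13), and also (14) if $\gamma=0$. Then the preconditioners constructed above satisfy (3), and*

$$
\lim\rho_n=\exp\big(-(1-\gamma)\,t^{1+1/d}\big).
$$

*For $\gamma=0$, this is a statement about the exact solver $B=K^{-1}$.*

*Proof.* Let $p$ satisfy (16). By Lemma 6 and Montel's theorem, every subsequence of the functions $u\mapsto Q(y_0+\delta u)$ has a further subsequence converging locally uniformly to an entire function $F$. This function satisfies

$$
|F(u)|\le2e^{(L+2\varepsilon)|\operatorname{Im}u|}.
$$

For marked $j$,

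$$
\frac{\xi_j-y_0^2}{2y_0\delta}=\mathrm i\gamma+(1-\gamma)\frac{y_j^2-y_0^2}{2y_0\delta}.
$$

By (13), these points become dense on the line $\operatorname{Im}u=\gamma$. On bounded sets they differ by $o(1)$ from $(\sqrt{\xi_j}-y_0)/\delta$. Hence (16) and (17) give $|F|\le e^{\varepsilon\gamma}$ on this line. The Phragmén–Lindelöf principle in the half-plane above the line yields

$$
|F(\mathrm i)|\le e^{\varepsilon\gamma+(1-\gamma)(L+2\varepsilon)}\le e^{(1-\gamma)L+2\varepsilon}.
$$

Along the subsequence, $F(\mathrm i)=\psi(\mathrm i)\lim p(x_0)$. As $\psi(\mathrm i)\ge1$, we conclude that $\limsup|p(x_0)|\le e^{(1-\gamma)L+2\varepsilon}$.

For a normal matrix, the worst-case GMRES residual equals the min-max value on the spectrum [13], that is,

$$
\rho_k=\min_{\deg p\le k,\ p(x_0)=1}\ \max_j|p(\xi_j)| .
$$

It follows that $\liminf\rho_{\lfloor(1-\varepsilon)n\rfloor}\ge e^{-(1-\gamma)L-2\varepsilon}$. Apply this with $\lceil n/(1-\varepsilon)\rceil$ in place of $n$, and let $\varepsilon\to0$. Theorem 1 gives the opposite inequality. ∎

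Thus (2) is the worst-case iteration count under the assumptions of Theorem 2. The domain enters only through its volume, and the solver only through $\gamma$. For $\gamma>0$ the worst case is taken over all solvers satisfying (3), and a particular multigrid cycle may perform better.

## 6 Inexact Laplace inverse for a general $\sigma$

In this section, the loss may vary and may vanish in part of the domain. The origin can then belong to $\mathcal F(T)$. We assume only that $A$ is invertible and that

$$
0\le\mathbf x^*S\mathbf x\le c_0\kappa\,(\mathbf x^*M\mathbf x)^{1/2}(\mathbf x^*K\mathbf x)^{1/2}\qquad\text{for all }\mathbf x.
\tag{19}
$$

By the Poincaré inequality, this holds if $0\le\sigma\le C\kappa$. Let $C_S\ge1$ be an upper bound for the discrete stability constant $\|K^{1/2}A^{-1}K^{1/2}\|$. By (3), $\|T^{-1}\|\le C_S/(1-\gamma)$.

We now let $y_0$ be the smallest multiple of $\pi$ with $y_0\ge2e^{c_0}$, and put

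$$
x_0=y_0^2,\qquad X=x_0I-T .
$$

Let $x=v^*Xv$ with $|v|=1$. By (4) and (19), $\operatorname{Re}x\ge\kappa^2v^*Dv$ and $0\le-\operatorname{Im}x\le c_0(\operatorname{Re}x)^{1/2}$. Hence the principal root satisfies

$$
-c_0/2\le\operatorname{Im}\sqrt x\le0\qquad(x\in\mathcal F(X)).
\tag{20}
$$

Moreover, $0\le B^{1/2}SB^{1/2}\le\frac{c_0}2(I+\kappa^2D)$. Applying Ky Fan's inequality to the Hermitian and skew-Hermitian parts of $X$, and using $\lambda_j\ge cj^{2/d}$, we obtain $s_j(X)\le C(1+\kappa^2j^{-2/d})$. Since $n^n/n!\le e^n$, this gives

$$
\prod_{j\le n}s_j(X)\le\big(C_1(1+\kappa^2n^{-2/d})\big)^n.
\tag{21}
$$

**Lemma 7.** *Let $\ell=\lceil60y_0C_S/(1-\gamma)\rceil$. There is an entire function $g_1$ such that*

$$
g_1(x_0)=1,\qquad\|g_1(X)\|\le1/3,\qquad|g_1(y^2)|\le2e^{2\ell|\operatorname{Im}y|}\quad(y\in\mathbb C).
$$

*Proof.* Let $\phi(u)=\int_0^1e^{\mathrm isu}ds$. Then

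$$
|\phi(u)|\le\min(1,2/|u|)\max(1,e^{-\operatorname{Im}u}).
$$

Define $F(u)=\phi(\ell u)\phi(u)^\ell$ and $g_1(y^2)=F(y_0-y)+F(y_0+y)$. The growth bound is immediate. Since $\phi(2y_0)=0$, we have $g_1(x_0)=1$.

For $x\in\mathcal F(X)$, put $u=y_0-\sqrt x$ and $w=y_0+\sqrt x$, so that $x_0-x=uw$. By (20), $\operatorname{Im}u\ge0$ and $\operatorname{Im}w\ge-c_0/2$. Also $\max(y_0,|u|)\le|w|\le2y_0+|u|$. Therefore

$$
|uwF(u)|\le\frac2\ell|w||\phi(u)|\le\frac{4y_0+4}\ell,\qquad
|uwF(w)|\le\frac{2|w|}\ell\Big(\frac{2e^{c_0}}{|w|}\Big)^\ell\le\frac{2y_0}\ell .
$$

Hence $|(x_0-x)g_1(x)|\le8y_0/\ell$ on $\mathcal F(X)$. By (6), $\|Tg_1(X)\|\le20y_0/\ell$. The bound for $\|T^{-1}\|$ completes the proof. ∎

**Theorem 3.** *Assume (3) and (19), and let $A$ be invertible. There is a constant $c>0$, depending only on $\Omega$ and $c_0$, such that*

$$
\rho_n\le7\exp\Big(-\frac{c\,(1-\gamma)\,n}{C_S\,(1+\kappa n^{-1/d})}\Big)\qquad\text{for all }n\ge2 .
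$$

*Proof.* Let $r=C_2(1+\kappa n^{-1/d})$ with $C_2\ge\max(1,c_0)$. By (20), $\mathcal F(X)\cup\{x_0\}\subset\Pi_{r/2}$. For $y=s+\mathrm ir$, Lemma 2, (7) and (21) give

$$
|R(y^2)|\le\Big(\frac{2C_1(1+\kappa^2n^{-2/d})}{r|y|}\Big)^n\le e^{-2n}\frac{r^2}{s^2+r^2},
$$

provided that $C_2^2\ge2e^2C_1$. Take $g=g_1^k$ with $k=\lfloor n/(3\ell r)\rfloor$. By Lemma 7, $g(x_0)=1$, $\|g(X)\|\le e^{-k}$ and $|g|\le e^{3k\ell r}\le e^n$ on $\Pi_r$. Lemma 3 now yields

$$
\rho_n\le e^{-k}+4e^{-n}\le7e^{-n/(3\ell r)} .
$$

Inserting the values of $\ell$ and $r$ completes the proof. ∎

With $\Theta=C_S\log(7/\mathrm{tol})/(1-\gamma)$, the number of iterations is thus at most

$$
C\max\big\{(\kappa\Theta)^{d/(d+1)},\ \Theta\big\}.
\tag{22}
$$

The same bound holds for Euclidean GMRES applied to $AB$, if $\mathrm{tol}$ is divided by $\operatorname{cond}(B)^{1/2}=O(h^{-1})$.

For a constant $0<\sigma\le\kappa$, we may take $C_S=|z|/\sigma$. In particular, for fixed $\sigma$, $\gamma$ and tolerance, (22) gives $O(\kappa^2)$ iterations in two dimensions and $O(\kappa^{9/4})$ in three. This is consistent with the nearly linear dependence on $\kappa^2$ reported in [14].

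## 7 Examples

In this section, we verify the spectral assumptions of Theorem 2 in some cases and apply Theorem 3 to an absorbing boundary. In Sections 7.1 and 7.2, we assume (8) and $\sigma\le\kappa^{2-\varepsilon_0}$. By Lemma 1, the conditions in (13) and (14) pass from the exact eigenvalues to the discrete ones if $h\le\kappa^{-m}$ with $m$ large enough. In a convex domain, $\lambda_j^h-\lambda_j\le Ch^2\lambda_j^2$ when $h^2\lambda_j$ is small [21]. There it suffices for (13) that $h\le\kappa^{-1-\varepsilon_0}$ and $\kappa^4h^2=o(\sigma)$, provided the exact eigenvalues satisfy the gap condition.

### 7.1 Inexact solvers

Testing $-\Delta-\lambda$ with $\chi(x)e^{\mathrm i\sqrt\lambda x_1}$, where $\chi\in C_c^\infty(\Omega)$, shows that every large $\lambda$ is within $C\sqrt\lambda$ of an eigenvalue. On sufficiently fine meshes, Theorem 2 with $\gamma>0$ therefore applies in every domain when $\sigma/\kappa\to\infty$.

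In the unit cube, $\sigma\to\infty$ is enough. Indeed, every positive integer congruent to $3$ modulo $8$ is a sum of three odd squares, so the gaps are at most $8\pi^2$.

### 7.2 The exact solver

Consider the box with side lengths $1$, $2^{-1/4}$ and, if $d=3$, $3^{-1/4}$. Its eigenvalues are

$$
\pi^2\big(j_1^2+\sqrt2\,j_2^2+\sqrt3\,j_3^2\big),
$$

with the last term omitted for $d=2$. They are simple. The difference of two eigenvalues below $\lambda$ is $\pi^2$ times a nonzero algebraic integer of degree at most four, whose conjugates are $O(\lambda)$. The difference is therefore at least $c\lambda^{-3}$, which gives (14).

Choosing first $j_1$ and then $j_2$ as large as possible shows that the gaps near $\kappa^2$ are $O(\kappa^{1/2})$. Thus, for $\sigma\gg\kappa^{1/2}$ and $h\le\kappa^{-m}$, the exact Laplace preconditioner satisfies

$$
\rho_n\to\exp(-t^{1+1/d}).
$$

Taking $\kappa^{1/2}\ll\sigma\le\kappa$ also shows that the order $(\kappa C_S)^{d/(d+1)}$ in (22) cannot be improved in general.

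### 7.3 Impedance boundary conditions

Let $V_h\subset H^1(\Omega)$ and

$$
a(u,v)=(\nabla u,\nabla v)-\kappa^2(u,v)+\mathrm i\kappa(u,v)_{\partial\Omega}.
$$

Replace $K$ by $K+M$ and $\kappa^2$ by $\kappa^2+1$. Then (19) is the multiplicative trace inequality, and the eigenvalues of $-\Delta+1$ with Neumann conditions are at least $cj^{2/d}$. Section 6 uses no other property of the problem.

If $\Omega$ is convex and $\kappa^2h$ is sufficiently small, the discrete inf-sup constant in the norm $(\|\nabla u\|_0^2+\kappa^2\|u\|_0^2)^{1/2}$ is at least $c/\kappa$; see [10]. Hence $C_S\le C\kappa$. With a single V-cycle for $-\Delta+1$ as the preconditioner, (22) gives $O(\kappa^{4/3})$ iterations in two dimensions and $O(\kappa^{3/2})$ in three, for a fixed tolerance and any load. We have not proved a matching lower bound for this boundary condition.
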